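# Architecting Noncooperative Networks with a Randomizing Manager

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A manager that routes part of the traffic can steer noncooperative users toward efficient operation on parallel links. In general topologies, no fixed routing of a fraction $\alpha<1$ of the traffic guarantees a bounded loss. We show that, in networks of M/M/1 links, this obstacle is removed by letting the manager randomize.

For every such network, every feasible load and every $\varepsilon>0$, we construct a mixed strategy that keeps the mean delay of each link within a factor $(1+\varepsilon)/\alpha$ of its value at the global optimum, provided only that the users keep their own delays finite. The total delay obeys the same bound at every stable equilibrium of two classes of users: identical users with a common source and destination, and infinitesimal users, with any sources and destinations, who give a positive and bounded weight to delay variance. For infinitesimal users who ignore variance, it holds at the potential-minimizing Nash flow. For unequal users with common terminals, it holds when the users are weighted equally, and can fail for the total delay. The factor $1/\alpha$ is best possible.

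In the same settings, as the load $\rho$ of a fixed network tends to one, any share $\alpha\gg1-\rho$ brings the ratio to one.

## 1. Introduction

Korilis, Lazar and Orda [KOR94, KOR97] proposed to improve a noncooperative network at run time by means of a *manager*, which routes part of the flow and acts as a Stackelberg leader. For parallel M/M/1 links and finitely many users, they showed that a manager with enough flow enforces the global optimum, and that the flow required vanishes in heavy load. Their work raises the question of how far limited control can replace full control in an arbitrary network.

The known answers are restrictive. Let the manager hold a fraction $\alpha$ of the traffic, and let the users be infinitesimal. Roughgarden [ROU04] obtained a cost of at most $1/\alpha$ times the optimum on parallel links, and Swamy [SWA12] obtained $1+1/\alpha$ on series-parallel networks. In general networks there are bounds for polynomial delays [KAR09, SWA12, BON10], and for M/M/1 delays when each link could carry the entire demand [ROU03]. However, Bonifaci, Harks and Schäfer [BON10] proved that, for general delays, no bound in terms of $\alpha$ exists. For $I$ users with splittable flow, there are bounds that grow with $I$ [COM09, AYE11, HAR11].

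In this literature the manager commits to one flow. We let it commit to a probability distribution over flows. It always carries exactly its own demand, charges no tolls, changes no capacities and does not observe the users.

**Example:** Two parallel links have capacities 4 and 1. The demand is 4.9, of which the manager holds 0.49. The optimum leaves residual capacities $1/15$ and $1/30$, and costs 88. Against any fixed routing of the manager, infinitesimal users equalize the two delays, and the cost is 98.

Now let the manager normally send $(0.20,0.29)$. With probability $\delta$, it moves an amount $(1-\Lambda)/15$ to the first link, where $\Lambda$ has density $2\lambda$ on $[0,1]$. The users cannot raise the normal load of that link above its optimal value without incurring infinite delay. As they approach this limit, the variance of the delay diverges, while its mean stays below $15(1+\delta)$. Users who give any weight to variance stop just short of the limit, and the cost tends to 88 as $\delta\to0$.

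Two facts make this work in general. First, rare excursions toward saturation can make the second moment of a delay arbitrarily large at almost no cost in its mean. A user with a nonnegligible flow feels the second moment even if it cares only about mean delay, because the second moment is the derivative of the mean. Second, although the manager may be unable to saturate a given link, one excursion per link suffices to confine the users to their proportional share of *every* capacity.

Commitment to mixed strategies is standard in game theory [CON06], and has been studied for a selfish leader in singleton congestion games [CAS18]. The closest idea known to us is that of Fotakis, Kalimeris and Lianeas [FOT15], who add random perturbations to link delays so that variance acts as a toll on risk-averse users. Here delays cannot be perturbed link by link: all randomness comes from rerouting the manager's traffic, whose delay is counted in the cost. The normal routing in our main theorem is the SCALE strategy of [ROU04].

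Section 2 presents the model. Section 3 constructs the strategies and proves their guarantees. Section 4 gives lower bounds, and Section 5 concludes. The existence proof and the lower bound constructions are in the Appendix.

## 2. The Model

Consider a directed network with links $l=1,\dots,L$, capacities $c_l>0$, and finitely many source-destination pairs with positive demands. Let $P$ be the polytope of link flows obtained by routing all the demands over simple paths. Vector inequalities are componentwise. A link with flow $x_l$ has delay $1/(c_l-x_l)$ if $x_l<c_l$, and infinite delay otherwise.

We assume that some $x\in P$ satisfies $x<c$. The *global optimum* $f^*$ minimizes $\sum_l x_l/(c_l-x_l)$ over such flows. We write $J^*$ for its cost and $T_l^*=1/(c_l-f_l^*)$ for its delays.

The manager holds a fraction $\alpha\in(0,1)$ of each demand. A *pure strategy* is a flow $h\in\alpha P$. A *mixed strategy* is the distribution $\mu$ of a random flow $H\in\alpha P$. The users know $\mu$ but not the realization of $H$. Their aggregate flow is $g\in(1-\alpha)P$.

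Let $S_l=c_l-g_l-H_l$ be the residual capacity of link $l$, and let $T_l$ be its delay. The mean $\bar T_l=\mathbb E\,T_l$ and the variance $V_l=\operatorname{Var}T_l$ are functions of $g_l$. Define

$$u_l=c_l-\max\{h_l: h\in\operatorname{supp}\mu\}.$$

We call $g$ *stable* if $g<u$. For a pure strategy this is the usual stability constraint. On $[0,u_l)$ the function $\bar T_l$ is smooth, increasing and convex, and

$$\bar T_l'=\mathbb E\,T_l^2\ \ge\ \bar T_l^{\,2}. \tag{2.1}$$

### 2.1 Classes of Users

**Definition 2.1** *Atomic users: there is one source-destination pair, and $I$ users with demands $r^i>0$ of total $r$. User $i$ chooses its flow $f^i$ to minimize $J^i=\sum_l f_l^i\bar T_l$. Its length for link $l$ is the marginal cost $M_l^i=\bar T_l+f_l^i\bar T_l'$. The users are identical if their demands are equal.*

**Definition 2.2** *Simple users with weight $\kappa\ge0$: there is any number of pairs, the users are infinitesimal, and their length for link $l$ is $M_l=\bar T_l+\kappa V_l$.*

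Atomic users are those of [KOR94], with costs taken in expectation. The second definition uses the link-additive mean-variance metric (see [LIA19]). Against a pure strategy $V_l=0$, so these users coincide with the simple users of [KOR94], whatever the value of $\kappa$.

**Definition 2.3** *An equilibrium is a routing of the users in which $g$ is stable and each user employs only paths that are shortest for its lengths.*

By convexity, the equilibria of atomic users are exactly their stable Nash equilibria.

For simple users with $\kappa=0$, the mean delay may jump from a finite value to infinity at $u_l$, and Definition 2.3 may have no solution. Following the treatment of hard capacities in [COR04], we then consider the *Beckmann flow*, which minimizes $\sum_l\int_0^{g_l}\bar T_l(x)\,dx$ over $(1-\alpha)P$. We call $g$ a *Nash flow* if no portion of it can lower its mean delay by moving to another path.

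### 2.2 Validity of the Model

A mixed strategy describes a manager that alternates among routings. It must do so slowly enough for the queues to reach steady state, while the users choose routes from long-run statistics. Our results depend on this separation of time scales, and on the divergence of the M/M/1 delay at capacity. We make no claim for general delay functions or for finite buffers.

## 3. Architecting the Flow Configuration in General Topologies

### 3.1 Problem Formulation

The total cost is $J=\mathbb E\sum_l(g_l+H_l)T_l$. It includes the manager's own cost $J^0=\mathbb E\sum_lH_lT_l$. For atomic users, we also consider the cost obtained by giving the same weight to each user's average delay $J^i/r^i$:

$$W=J^0+\frac rI\sum_{i=1}^I\frac{J^i}{r^i}.$$

For identical users $W=J$. In general,

$$J\le\gamma W,\qquad\text{where }\gamma=I\max_i r^i/r. \tag{3.1}$$

For simple users we set $W=J$. Throughout this section, $\bar\kappa>0$ is an arbitrary fixed upper bound on their weight.

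**Definition 3.1** *A mixed strategy guarantees the value $w$ if all of the following hold:*

1. *If there is a single pair, then for every finite population of atomic users an equilibrium exists, and every equilibrium has $W\le w$.*
2. *For simple users with any weight $0<\kappa\le\bar\kappa$, an equilibrium exists, and every equilibrium has $J\le w$.*
3. *The Beckmann flow is a Nash flow and has $J\le w$.*

One strategy must serve all these populations. In particular, the manager does not need to know the number of users or their individual demands.

### 3.2 Outline of Results

1. In every network the manager can guarantee $(1+\varepsilon)J^*/\alpha$ (Theorem 3.7).
2. In a fixed network at load $\rho$, it can guarantee $J^*+A/\alpha$ whenever $\alpha\ge A(1-\rho)$. The constant $A$ is independent of $\alpha$ and $\rho$, while $J^*$ grows at least as fast as $\rho/(1-\rho)$ (Theorem 3.9).
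3. Pure strategies have no bounded ratio, and mixed strategies cannot improve on $1/\alpha$ (Theorems 4.1 and 4.2).
4. For unequal atomic users, $W$ cannot be replaced by $J$ (Proposition 4.3).

### 3.3 Structure of the Equilibria under Probing

A *plan* consists of a nominal user flow $g^0\in(1-\alpha)P$, a *normal routing* $h^0\in\alpha P$ and *probes* $h^1,\dots,h^m\in\alpha P$, such that $g^0+h^j<c$ for $j=0,\dots,m$. Write $f^0=g^0+h^0$.

For $\delta\in(0,1)$, the plan defines a mixed strategy $\mu_\delta$. With probability $1-\delta$, the manager uses $h^0$. Otherwise it draws $j$ uniformly from $\{1,\dots,m\}$, draws $\Lambda$ independently with density $2\lambda$ on $[0,1]$, and uses

$$H=\Lambda h^0+(1-\Lambda)h^j.$$

The density is chosen so that

$$\mathbb E\,\Lambda^{-1}=2,\qquad \mathbb E\,\Lambda^{-2}=\infty. \tag{3.2}$$

For this strategy $u_l=c_l-\max_{0\le j\le m} h_l^j$. Let

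$$\sigma_l=u_l-g_l^0>0,\qquad \mathcal A=\{g\in(1-\alpha)P: g\le u\}.$$

A vector $b>0$ is a *margin* of the plan if $c-g-h^0\ge b$ for all $g\in\mathcal A$. In this subsection we fix a plan with margin $b$, and write $\Delta=g-g^0$.

**Lemma 3.2** *Under $\mu_\delta$, the users have finite mean delays if and only if $g\in\mathcal A$. In that case $\bar T_l\le(1+\delta)/b_l$ for every link.*

**Proof:** If $g_l>u_l$, then link $l$ carries user flow and is overloaded with positive probability. If $g\in\mathcal A$, then $S_l\ge b_l$ under the normal routing, and during a probe

$$S_l=\Lambda(c_l-g_l-h_l^0)+(1-\Lambda)(c_l-g_l-h_l^j)\ge\Lambda b_l. \tag{3.3}$$

By (3.2), $\bar T_l\le(1-\delta)/b_l+2\delta/b_l$. □

The next inequality combines the optimality conditions of atomic users with arbitrary demands.

**Lemma 3.3** *Let $a_l,a_l'\ge0$, and suppose that each atomic user $i$ employs only shortest paths for the lengths $a_l+f_l^ia_l'$. Then*

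$$\frac rI\sum_i\frac1{r^i}\sum_lf_l^ia_l\ \le\ \sum_l\Big(g_l^0a_l-\frac{g_l\Delta_l}{I}\,a_l'\Big).$$

**Proof:** The flows $rf^i/r^i$ and $g^0$ have the same value, and the first uses only paths that are shortest for user $i$. Hence

$$\sum_l(a_l+f_l^ia_l')\Big(\frac r{r^i}f_l^i-g_l^0\Big)\le0.$$

Sum over $i$. The coefficient of $a_l'$ is $r\sum_i(f_l^i)^2/r^i-g_lg_l^0$. By the Cauchy–Schwarz inequality, it is at least $g_l^2-g_lg_l^0=g_l\Delta_l$. Divide by $I$. □

The divergence of the second moment in (3.2) yields stable equilibria.

**Lemma 3.4** *Under $\mu_\delta$, an equilibrium exists for atomic users, and for simple users with $\kappa>0$.*

**Proof:** See the Appendix. □

We can now reduce the manager's problem to that of finding a plan with a large margin.

**Proposition 3.5** *The strategy $\mu_\delta$ guarantees the value*

$$\sum_l\frac{f_l^0}{b_l}+\delta\,\Gamma,\qquad\text{where }\Gamma=\sum_l\Big(\frac{2c_l}{b_l}+\frac{c_l+\bar\kappa}{\sigma_l}\Big).$$

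**Proof:** Existence of equilibria is Lemma 3.4. We first show that, in all three cases of Definition 3.1,

$$W\le\sum_l\Big(\mathbb E\big[(g_l^0+H_l)T_l\big]-\Delta_lQ_l\Big), \tag{3.4}$$

where $Q_l=g_l\bar T_l'/I$ for atomic users, $Q_l=\kappa V_l$ for simple users, and $Q_l=0$ for the Beckmann flow.

For atomic users, apply Lemma 3.3 with $a_l=\bar T_l$ and $a_l'=\bar T_l'$, and add $J^0$. For simple users, the shortest path condition gives $\sum_lM_l\Delta_l\le0$, which is (3.4).

Consider the Beckmann flow. Its objective is infinite outside $\mathcal A$. By Lemma 3.2 and monotone convergence, each $\bar T_l$ is finite, continuous and strictly increasing on $[0,\max_{g\in\mathcal A}g_l]$. The minimizer $g$ therefore exists, is unique, and satisfies

$$\sum_l\bar T_l(g_l)(g_l'-g_l)\ge0\quad\text{for all }g'\in\mathcal A. \tag{3.5}$$

Taking $g'=g^0$ gives (3.4). To see that $g$ is a Nash flow, let $g'$ result from moving flow from a path $p$ to a path $q$. If $g'\notin\mathcal A$, then $q$ has infinite mean delay after the move. Otherwise (3.5) shows that $q$ was no shorter than $p$ before the move, and the move does not shorten $q$.

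It remains to bound the term of each link in (3.4). We omit the index $l$, and note that $g^0+H\le c$ always.

*(i) $\Delta\ge0$.* We discard $-\Delta Q\le0$. By (3.2) and (3.3), the rest is at most $f^0/b+2\delta c/b$.

*(ii) $\Delta<0$.* Let $S^0=c-g^0-H=S-|\Delta|$. Then $S^0\ge\sigma$ always. Since the nominal flow belongs to $\mathcal A$, we also have $S^0\ge b$ under the normal routing.

For atomic users, use (2.1), $g\le g^0+H$, and $(S+|\Delta|)(S-|\Delta|)\le S^2$. The term is at most

$$\mathbb E\Big[(g^0+H)\frac{S+|\Delta|}{S^2}\Big]\le\mathbb E\Big[\frac{g^0+H}{S^0}\Big]\le\frac{f^0}b+\frac{\delta c}\sigma.$$

In the other two cases the same bound holds for $\mathbb E[(g^0+H)T]$. Moreover, $T$ lies in $[0,1/(\sigma+|\Delta|)]$ and is constant outside an event of probability $\delta$. Thus $V\le\delta/(\sigma+|\Delta|)^2$, and $|\Delta|Q\le\delta\bar\kappa/\sigma$.

Summing over the links completes the proof. □

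### 3.4 Arbitrary Load

Let $K=\{x\in P:x\le c\}$. For each link $l$, let $z^l$ be a flow in $K$ that maximizes the load of link $l$. The following lemma is the reason why topology plays no role.

**Lemma 3.6** *If $g\in(1-\alpha)P$ and $g+\alpha z^l\le c$ for every $l$, then $g\le(1-\alpha)c$.*

**Proof:** By convexity $g+\alpha z^l\in P$, so this flow belongs to $K$. Its load on link $l$ is therefore at most $z_l^l$. Hence $g_l\le(1-\alpha)z_l^l\le(1-\alpha)c_l$. □

**Theorem 3.7** *Consider any network of M/M/1 links with feasible demands, any $\alpha\in(0,1)$ and any $\varepsilon>0$. There is a mixed strategy of the manager such that:*

1. *For every user flow with finite mean delays, $\bar T_l\le(1+\varepsilon)T_l^*/\alpha$ on every link.*
2. *The strategy guarantees $(1+\varepsilon)J^*/\alpha$, in the sense of Definition 3.1.*

**Proof:** Take $g^0=(1-\alpha)f^*$, $h^0=\alpha f^*$, and the probes $\alpha z^1,\dots,\alpha z^L$. This is a plan, since $f^*<c$ and $z^l\le c$. By Lemma 3.6, every $g\in\mathcal A$ satisfies

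$$c-g-h^0\ge\alpha(c-f^*).$$

Thus $b=\alpha(c-f^*)$ is a margin, and $\sum_lf_l^0/b_l=J^*/\alpha$. Choose $\delta<\min\{1,\ \varepsilon,\ \varepsilon J^*/(\alpha\Gamma)\}$, and apply Lemma 3.2 and Proposition 3.5. □

The first statement assumes nothing about the users' objectives, and it bounds the mean delay of every path. The strategy requires only the global optimum and $L$ linear programs over $K$. In an acyclic network, these are ordinary multicommodity flow problems.

Under $\mu_\delta$, a flow with $g_l=u_l$ may have finite costs although its marginal costs are infinite. Definition 2.3 excludes such flows. For atomic users, this exclusion can be avoided if an upper bound on $I$ is known.

**Proposition 3.8** *Given a plan with margin $b$, modify $\mu_\delta$ by setting $\Lambda=0$, so that it mixes at most $m+1$ routings. For $I$ atomic users, a Nash equilibrium with finite costs exists, and every such equilibrium satisfies*

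$$W\le\sum_l\frac{f_l^0}{b_l}+2\delta I\sum_l\frac{c_l^2}{\sigma_l^2}.$$

**Proof:** Each $h^j$ now has positive probability, so the costs are finite exactly when $g$ is stable. The proof of Lemma 3.4 uses the form of $\mu_\delta$ only to show that $\bar T_l'$ diverges at $u_l$, which is now immediate.

In (3.4), the term of a link is the expectation of $(g^0+H)/S-g\Delta/(IS^2)$. As before, this quantity is at most $f^0/b$ under the normal routing. During a probe it is at most $c/\sigma$ if $\Delta<0$, and at most $2c/\sigma$ if $0\le\Delta\le\sigma/2$. If $\Delta>\sigma/2$, then $g\Delta\ge\sigma^2/4$, and the quantity is at most

$$\frac cS-\frac{\sigma^2}{4IS^2}\le\frac{Ic^2}{\sigma^2}.$$

Since $\sigma\le c$, all three bounds are at most $2Ic^2/\sigma^2$. □

### 3.5 Heavy Load

Call the demands *critical* if they can be routed with $x\le c$ but not with $x<c$. The network has *load* $\rho<1$ if its demands are $\rho$ times given critical demands. Then some link has $f_l^*\ge\rho c_l$, since otherwise $f^*/\rho<c$. Consequently,

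$$J^*\ge\rho/(1-\rho). \tag{3.6}$$

Pure strategies need not approach the optimum in this regime. In the two-link network of the Introduction, fix $\alpha<1/5$. For $\rho$ near one, simple users employ both links, so $J=2\rho/(1-\rho)$. Since $J^*=9/(5(1-\rho))-2$, the ratio tends to $10/9$.

**Theorem 3.9** *Fix a network of M/M/1 links and critical demands. There is a constant $A$ such that, at any load $\rho$ and for any share $\alpha$ with $A(1-\rho)\le\alpha<1$, some mixed strategy guarantees*

$$J^*+\frac A\alpha\ \le\ \Big(1+\frac{2A(1-\rho)}\alpha\Big)J^*.$$

**Proof:** We take $A\ge2$, so that $\rho\ge1/2$ and the displayed inequality follows from (3.6). We work with path flows; a subscript $l$ denotes the induced load on link $l$.

Let $F$ be the polytope of path flows that carry the critical demands with loads at most $c$. Fix $x^0$ in its relative interior, and let $B=\{l:x_l^0=c_l\}$. An inequality that is tight at $x^0$ is tight on all of $F$. Thus every $x\in F$ saturates the links of $B$ and vanishes on the paths unused by $x^0$.

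*The manager alone can produce any feasible loads on $B$.* Let $z$ be a path flow for load $\rho$, with link loads at most $c$. Then $z/\rho$ violates the constraints of $F$ by at most $\max_lc_l(1-\rho)/\rho$. By Hoffman's theorem [HOF52], the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. Hence there is $x\in F$ such that $d=z-\rho x$ has norm at most $A_0(1-\rho)$, where $A_0$ depends only on the system defining $F$. Put

$$h(z)=\alpha\rho x^0+d,\qquad g^0=(1-\alpha)\rho x^0.$$

The entries of $d$ sum to zero for each pair, and are nonnegative on the paths unused by $x^0$. Since $\alpha\ge A(1-\rho)$, a sufficiently large $A$ ensures that $h(z)\ge0$, so that $h(z)$ is a pure strategy, and that

$$|d_l|\le\alpha(c_l-x_l^0)/2\quad\text{for }l\notin B. \tag{3.7}$$

The flow $g^0+h(z)=\rho x^0+d$ has load exactly $z_l$ on each $l\in B$. By (3.7), its load is below $c_l$ on every other link.

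*The plan.* Define $K$ and $z^l$ as in Subsection 3.4, for the demands at load $\rho$. Fix path decompositions of $f^*$ and the $z^l$, and let $\eta\in(0,1)$. Use the nominal flow $g^0$, the normal routing $h^0=h(f^*)$, and the probes

$$\alpha z^l\quad(1\le l\le L),\qquad \tilde h^l=(1-\eta)h(z^l)+\eta h^0\quad(l\in B).$$

We have $g^0+\alpha z^l\le((1-\alpha)\rho+\alpha)c<c$. By the preceding paragraph and $f^*<c$, we also have $g^0+h^0<c$ and $g^0+\tilde h^l<c$. Thus this is a plan, and $f_l^0=f_l^*$ on $B$.

*The margin.* Let $g\in\mathcal A$. For $l\notin B$, Lemma 3.6 and (3.7) give

$$c_l-g_l-h_l^0\ge\alpha(c_l-x_l^0)/2.$$

For $l\in B$, the flow $g+\tilde h^l$ belongs to $K$, so

$$\Delta_l+(1-\eta)z_l^l+\eta f_l^*\le z_l^l.$$

Therefore $\Delta_l\le\eta(c_l-f_l^*)$, and $c_l-g_l-h_l^0\ge(1-\eta)(c_l-f_l^*)$.

By Proposition 3.5, the manager guarantees

$$\frac{J^*}{1-\eta}+\frac1\alpha\sum_{l\notin B}\frac{2c_l}{c_l-x_l^0}+\delta\Gamma.$$

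Choose $\eta$, and then $\delta$, so that the first and last terms add up to at most $J^*+1$. The theorem follows if $A$ is also at least $1+\sum_{l\notin B}2c_l/(c_l-x_l^0)$. □

## 4. Limits of the Manager

All networks in this section are acyclic, have a single source-destination pair, and consist of M/M/1 links. The proofs are in the Appendix.

The first result carries the impossibility theorem of [BON10] over to the present model. It shows that randomization is necessary.

**Theorem 4.1** *For every $\alpha\in(0,1)$ and every $C$, there are a network and a number $I_0$ with the following property. Under every pure strategy, every equilibrium of simple users, or of $I\ge I_0$ identical users, has $J\ge CJ^*$. For simple users with $\kappa=0$, the same holds for every equilibrium under every mixed strategy.*

The last statement explains why the case $\kappa=0$ is treated through the Beckmann flow: a guarantee in terms of Definition 2.3 is impossible for these users.

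Next, the factor in Theorem 3.7 cannot be lowered, even if the manager knows the users and may select the equilibrium.

**Theorem 4.2** *For every $\alpha\in(0,1)$, $\varepsilon>0$ and $\kappa\ge0$, there are a network and a number $I_0$ with the following property. Under every mixed strategy, $J\ge(1-\varepsilon)J^*/\alpha$ at every equilibrium of $I\ge I_0$ identical users, at every equilibrium of simple users with weight $\kappa$, and at every Beckmann flow.*

For unequal users, Theorem 3.7 and (3.1) give $J\le(1+\varepsilon)\gamma J^*/\alpha$. For fixed $\alpha$, linear growth in $\gamma$ is unavoidable.

**Proposition 4.3** *For every $\alpha\in(0,1)$ there is $a>0$ with the following property. For all large $I$, there are a network and $I$ atomic users with $\gamma=I/2$ such that every equilibrium, under every mixed strategy, has $J\ge a\gamma J^*$.*

## 5. Conclusions

In networks of M/M/1 links, the failure of Stackelberg routing on general topologies is due to the restriction to pure strategies. For the users and costs of Definition 3.1, the worst-case ratio attainable by a randomizing manager is exactly $1/\alpha$, as an infimum. In a fixed, heavily loaded network, a vanishing share of the traffic is asymptotically as effective as full control. This extends to every topology, in asymptotic form, the heavy load behavior found in [KOR94] for parallel links.

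For atomic users with different sources and destinations, we have bounded the link delays but not the total cost. It also remains to determine how much of the guarantee survives when the users estimate delays over a finite time window.

## APPENDIX

### A. Existence of Equilibria

**Proof of Lemma 3.4**

We first check that $\bar T_l'(x)\to\infty$ as $x\uparrow u_l$. Let $j$ attain $\max_jh_l^j$. If $j=0$, then $S_l=u_l-x$ with probability at least $1-\delta$. Otherwise, during probe $j$ we have $S_l\le\Lambda c_l+(u_l-x)$, and the claim follows from (3.2) by monotone convergence. By (2.1), $\bar T_l'/\bar T_l\ge(\bar T_l')^{1/2}$ diverges as well.

Let $0<\eta\le\min_l\sigma_l/2$.

*(i) Atomic users.* Let $k_l$ be the value of $\bar T_l'/\bar T_l$ at $u_l-\eta$. Define $a_l(x)=\bar T_l(x)$ for $x\le u_l-\eta$, and

$$a_l(x)=\bar T_l(u_l-\eta)\,e^{k_l(x-u_l+\eta)}\quad\text{for }x\ge u_l-\eta.$$

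These functions are finite, increasing, convex and continuously differentiable. With them as delays, the strategy sets are compact and convex, and each user's cost is continuous and convex in its own flow. Such a game has a Nash equilibrium [ROS65].

The left side of Lemma 3.3 is nonnegative, so this equilibrium satisfies $\sum_l\psi_l(g_l)\ge0$, where

$$\psi_l(x)=a_l(x)\Big[g_l^0-\frac{x(x-g_l^0)}I\cdot\frac{a_l'(x)}{a_l(x)}\Big].$$

Note that $a_l\ge1/c_l$. With $\bar T_l$ in place of $a_l$, the expression is continuous on $[0,u_l)$ and tends to $-\infty$ at $u_l$. Hence $\psi_l$ has an upper bound on $[0,u_l-\eta]$ that is independent of $\eta$. For $x\ge u_l-\eta$, the bracket is at most $g_l^0-\sigma_l^2k_l/(4I)$. Thus $\psi_l\to-\infty$ uniformly on that range as $\eta\to0$.

For small $\eta$, it follows that $g_l<u_l-\eta$ on every link. The modified and true marginal costs then agree, and we have an equilibrium.

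*(ii) Simple users.* We have $M_l(x)\to\infty$ as $x\uparrow u_l$. Indeed, either $\bar T_l$ diverges, or it stays bounded and $V_l=\bar T_l'-\bar T_l^2$ diverges.

Let $a_l(x)=M_l(\min\{x,u_l-\eta\})$, and let $g$ minimize $\sum_l\int_0^{g_l}a_l$ over $(1-\alpha)P$. Then $g$ uses only shortest paths for the lengths $a_l(g_l)$, so

$$\sum_la_l(g_l)(g_l^0-g_l)\ge0.$$

The positive terms have $g_l<g_l^0$, and are bounded independently of $\eta$. A link with $g_l\ge u_l-\eta$ would contribute at most $-M_l(u_l-\eta)\sigma_l/2$, which tends to $-\infty$. For small $\eta$ there is no such link, and $g$ is an equilibrium. □

### B. Proofs of Results in Section 4

As in the example of [KOR94], a connection between two nodes may consist of many tandem links of equal capacity. The source is $s$, the destination is $t$, and the total demand is $R$.

**Proof of Theorem 4.1**

Let $\xi=(1-\alpha)/4$. Take integers $k\ge2$ and $N\ge k/\xi$, and set $R=k-\xi$ and $I_0=kN$. For $i=1,\dots,k$, the network has:

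- single links $(s,v_i)$ and $(w_i,t)$ of capacity 1;
- a *diagonal* $(v_i,w_i)$ of $2kN$ tandem links of capacity $2k$, whose delay lies in $[N,2N]$;
- for each $j<i$, a single link $(v_i,w_j)$ of capacity $2k$.

Sending $R/k$ over each diagonal gives $J^*\le2kN+2k^2/\xi\le4kN$.

Consider an equilibrium, and any realization of the manager's flow. By stability, each link of capacity 1 carries more than $1-\xi$. The nodes $v_1,\dots,v_{i-1}$ receive more than $i-1-\xi$, all of which goes to $w_1,\dots,w_{i-1}$. The latter nodes accept at most $i-1$, so $v_i$ sends them less than $\xi$. Every diagonal therefore carries more than $1-2\xi$. The manager's flow is at most $\alpha k$, so the number $q$ of diagonals that carry user flow satisfies

$$q\ge k-\frac{\alpha k}{1-2\xi}\ge\frac{(1-\alpha)k}2.$$

Identical users have equal flows at equilibrium (cf. [ORD93]), because each flow minimizes the same strictly convex function $\sum_l(\bar T_lx_l+\bar T_l'x_l^2/2)$, with coefficients fixed at their equilibrium values. In every case of the theorem, the users thus share the same lengths $M$. The length of $(v_i,w_j)$ for $j<i$ is at most $1/k+k/k^2\le1$.

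If the users employ diagonal $i$ and $j<i$, the shortest path condition gives

$$M(w_j,t)\ge M(w_i,t)+N-1.$$

List the employed diagonals as $i_0>i_1>\dots>i_{q-1}$. Then $M(w_{i_p},t)\ge p(N-1)$.

For the simple users in the theorem, $M=\bar T$. For identical users under a pure strategy, a link of capacity 1 has $M\le T+T^2/I$, so $T\ge\min\{M/2,I\}$. In both cases, link $(w_{i_p},t)$ has mean delay at least $p(N-1)/2$. Its load always exceeds $1/2$. Hence

$$J\ge q(q-1)(N-1)/8,$$

and $J/J^*\to\infty$ as $k\to\infty$. □

**Proof of Theorem 4.2**

Fix $\xi\in(0,1)$, let $\omega=\max\{1,\kappa\}$, and take an integer $D>4\omega/\xi^2$. For an integer $n$, set

$$N=n!,\quad k_j=n-j+1,\quad N_j=N/k_j,\quad R=n-\xi,\quad I_0=n.$$

Let $v_0=s$. For $j=1,\dots,n$, the network has:

- a *trunk* $(v_{j-1},v_j)$ of $N_j$ tandem links of capacity $k_j$;
- a *spur* $(v_j,w_j)$, which is one link of capacity $2n$;
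- a *ramp* $(v_{j-1},w_j)$ of $2nDN_j$ tandem links of capacity $2n$, whose delay lies in $[DN_j,2DN_j]$;
- an *exit* $(w_j,t)$, which is one link of capacity 1.

Let $\ell_n=\sum_{j=1}^n1/j$. Sending $R/n$ over each ramp leaves a residual capacity of at least 1 on every trunk. Therefore

$$J^*\le Nn+2DN\ell_n+n^2/\xi. \tag{B.1}$$

Consider any of the user flows in the theorem. We may assume that $J<\infty$, so the capacities are respected almost surely. Trunk $j$ and ramp $j$ together carry the flow of exits $j,\dots,n$, which lies in $[k_j-\xi,k_j]$. If $x_j$ is the total flow on the ramp, the residual capacity $S_j$ of the trunk thus satisfies

$$x_j\le S_j\le x_j+\xi.$$

Suppose that the users send at least $\xi$ over ramp $j$. Then $S_j\ge\xi$ almost surely. Each atomic user has demand at most 1. For any of the users considered, trunk $j$ followed by spur $j$ therefore has length at most

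$$N_j\Big(\frac1\xi+\frac\omega{\xi^2}\Big)+1+\omega\le\frac{4\omega N_j}{\xi^2}<DN_j.$$

This is shorter than the ramp, which is impossible at an equilibrium. It is also impossible at a Beckmann flow, since moving a little flow off the ramp would lower the objective.

Hence $S_j$ is at most $2\xi$ plus the manager's flow on ramp $j$. A path contains at most one ramp, so $\sum_jS_j\le(\alpha+2\xi)n$. The trunks alone then cost

$$\sum_jN_j\Big(\frac{k_j}{S_j}-1\Big)=N\sum_j\frac1{S_j}-N\ell_n\ge\frac{Nn}{\alpha+2\xi}-N\ell_n.$$

As $n\to\infty$, the ratio of this bound to (B.1) tends to $1/(\alpha+2\xi)$. Choose $\xi$ small, and then $n$ large. □

**Proof of Proposition 4.3**

Let $\beta=(1-\alpha)/2$, and fix an integer $k$ with $R=k-1\ge8/\beta$. One large user has demand $\beta R$, and $n=I-1$ small users have demand $\beta R/n$ each. Thus $\gamma=I/2$. Let $m=\lfloor\beta n/(100k)\rfloor$, which is positive for large $I$. Let $N$ be an integer that is sufficiently large in terms of $m$, $k$ and $\beta$.

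A *line of length $d$* consists of $dC$ tandem links of capacity $C$. We take $C$ so large that the delay of each line, and every user's marginal cost on it, lie in $[d,d+1]$. The network has:

- *bottlenecks* $(v_j,w_j)$, for $j=1,\dots,k$, each one link of capacity 1;
- lines $(s,v_j)$ of length $jN$ and $(w_j,t)$ of length $(k+1-j)N$;
- lines $(w_i,v_j)$ of length 1, for $i<j$;
- a *bypass* $(s,t)$, which is a line of length $mN$.

Splitting the demand equally among the $k$ paths that contain exactly one bottleneck gives

$$J^*\le R\big((k+1)N+2\big)+k^2\le k^2N.$$

We claim that, at any equilibrium, the bypass always carries at least 3 units. If the large user sends at least $\beta/4$ over at most one bottleneck, it sends at least $\beta R-1-\beta R/4\ge5$ over the bypass.

Otherwise it sends at least $\beta/4$ over each of two bottlenecks. Its paths have length at most $mN+1\le2mN$, so $\bar T'\le8mN/\beta$ on both. By (2.1), a small user's length for either bottleneck is at most

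$$\sqrt{8mN/\beta}+\frac kn\cdot\frac{8mN}\beta\le\sqrt{8mN/\beta}+0.08N\le N/4.$$

For a small user, the path through exactly these two bottlenecks has length at most $kN+N/2+4<(k+1)N$. Hence no small user employs a path with exactly one bottleneck. If the bypass carries $x$, the total load on the bottlenecks is then at least $(R-x)+(\beta R-x)$. This must be less than $k=R+1$, so $x>3$.

The claim gives $J\ge3mN$. Hence $J/J^*\ge3m/k^2$, which grows linearly with $I$. □
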